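# ON THE CONTINUITY OF THE PARETO CONJUGATE OF CONVEX VECTOR FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $R^m$ be ordered by a closed pointed convex cone $C$ with nonempty interior, and let $D\subseteq R^n$ be open and convex. We determine when pointwise convergence of convex vector functions on $D$ implies convergence of the epigraphs of their conjugate maps, taken with the Pareto-supremum. This is always so if $D$ contains no line. Suppose that $D$ contains a line. Then the implication holds for all increasing sequences exactly when the faces of $C$ satisfy a condition (P). This condition holds for polyhedral cones and for some others, but for no other semialgebraic cone. The implication holds for all sequences exactly when $C$ is simplicial, or $n=1$, (P) holds and the order intervals of $C$ vary continuously. Condition (P) also characterizes the cones for which the conjugate of every convex vector function on $R^n$ is attained on a ball at each relative interior point of its domain.

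*Key words and phrases.* Convex vector function, Pareto-supremum, conjugate map, epi-convergence, face of a cone, stable cone.

## 1. INTRODUCTION

Conjugation of scalar convex functions is continuous. By a theorem of Wijsman [16], closed proper convex functions on $R^n$ converge in the sense of epigraphs if and only if their conjugates do. This allows one to approximate a convex problem and pass to the limit in its dual.

For vector functions, conjugates have been built from efficient points [14] and from suprema in the componentwise order [4]. Tan and Tinh [13] gave a definition for an arbitrary closed pointed convex cone $C$: the value $f^*(A)$ is the set of minimal upper bounds of the vectors $A(x)-f(x)$. They proved a Fenchel–Moreau theorem for this conjugate, a subject continued in [15]. Affine minorants for such orders are studied in [5], and the convergence of efficient points of convex problems in [7]. As far as we know, it has not been asked whether $f^*$ depends continuously on $f$.

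The answer can be negative even in one variable. For symmetric $2\times2$ matrices with the semidefinite order,
$$\begin{pmatrix}0&t\\ t&-1\end{pmatrix}\preceq f(t):=\begin{pmatrix}t^2&0\\0&0\end{pmatrix}\qquad(t\in R).$$
Let $f_k$ agree with $f$ on $[-k,k]$ and follow its tangents outside. Then $f_k$ increases to $f$, but every affine minorant of $f_k$ has a diagonal slope. So a point of $\operatorname{dom}f^*$ stays at a fixed distance from all the sets $\operatorname{dom}f_k^*$.

We find all the cases in which Wijsman's theorem survives, for cones with nonempty interior and functions on a fixed open convex set $D\subseteq R^n$. It holds for every cone if $D$ contains no line. If $D$ contains a line, then

- (i) it holds for all increasing sequences if and only if $C$ satisfies condition (P) of Definition 2.1;
- (ii) for $n=1$, it holds for all sequences if and only if $C$ satisfies (P) and is stable;
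- (iii) for $n\ge2$, it holds for all sequences if and only if $C$ is simplicial.

The classes in (i) and (ii) are different, and both are strictly larger than the class of polyhedral cones. For $m=3$, both consist of the cones whose base has a corner at every extreme point.

Section 2 treats the two conditions on the cone. Section 3 contains the sufficient conditions for convergence; the main step is to confine the minimizers of all scalarizations to one ball. In Section 4 we prove (i), and show that on $R^n$ condition (P) is also equivalent to attainment of conjugates on the relative interior of their domains. Section 5 proves (ii) and (iii), and finds all points of discontinuity for Lorentz cones in one variable.

## 2. FACES AND ORDER INTERVALS

Throughout, $C\subseteq R^m$ is a closed pointed convex cone with nonempty interior, and $u\preceq v$ means $v-u\in C$. We write $[u,v]_C=(u+C)\cap(v-C)$. The cone $C$ is *simplicial* if it is generated by a basis of $R^m$.

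Let $C'$ be the cone of linear functionals that are nonnegative on $C$. Fix $e\in\operatorname{int}C$ and put $\Delta=\{\xi\in C':\xi(e)=1\}$. This set is compact and convex, and $y\succeq0$ if and only if $\xi(y)\ge0$ for all extreme points $\xi$ of $\Delta$.

A *face* of $C$ is a nonempty convex subcone $F$ such that $u,v\in C$ and $u+v\in F$ imply $u,v\in F$. Denote by $F^\perp$ the space of functionals vanishing on $F$, and put $F^\triangle=C'\cap F^\perp$.

**Definition 2.1.** i) $C$ satisfies *condition* (P) if, for every face $F$ and every linear functional $\eta$ that is nonnegative on $F$, there is $\xi\in F^\triangle$ with $\eta+\xi\in C'$.

ii) $C$ is *stable* if, whenever $c_k\in C$ and $c_k\to c$, every $y\in[0,c]_C$ is the limit of a sequence $y_k\in[0,c_k]_C$.

Stability means that addition $C\times C\to C$ is an open map. It is the conic form of the notion studied by Papadopoulou [8].

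**Lemma 2.2.** *Condition* (P) *holds if and only if every face $F$ has the following two properties.*

(P1) $\operatorname{span}F^\triangle=F^\perp$.

(P2) *Every linear functional on $\operatorname{span}F$ that is nonnegative on $F$ is the restriction of an element of $C'$.*

*Proof.* Assume (P). For $\eta\in F^\perp$ the functional $\eta+\xi$ belongs to $F^\triangle$, which gives (P1). For (P2), extend the given functional to $R^m$ and apply (P).

Conversely, let $\eta\ge0$ on $F$. By (P2) there is $\zeta\in C'$ with $\zeta-\eta\in F^\perp$. By (P1), $\zeta-\eta=\xi_1-\xi_2$ with $\xi_1,\xi_2\in F^\triangle$. Then $\eta+\xi_1=\zeta+\xi_2\in C'$. $\square$

Cones whose faces all satisfy (P2) are called nice, or facially dual complete; see [9].

The next two lemmas are classical. The first is a form of Bauer's description of extreme points (see [1]), and the second concerns the Riesz decomposition property (see [2]). We include the short proofs.

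**Lemma 2.3.** *Let $F\ne\{0\}$ be a face of $C$, let $F^+$ be its dual cone in the dual space of $\operatorname{span}F$, and let $K$ be a compact base of $F^+$. Let $\psi$ be an extreme point of $K$, let $N\subseteq K\setminus\{\psi\}$ be compact, and let $\varepsilon>0$. Then there is $c\in F$ with $\psi(c)<\varepsilon$ and $\eta(c)\ge1$ for all $\eta\in N$.*

*Proof.* We may assume $N\neq\emptyset$. Since $\psi$ is extreme, $\psi\notin\operatorname{co}N$, and $\psi/\varepsilon$ does not belong to the closed convex set $\operatorname{co}N+F^+$. Strict separation gives $c\in F$ with $0\le\psi(c)/\varepsilon<\min_{\eta\in N}\eta(c)$. Rescale $c$ so that this minimum is $1$. $\square$

**Lemma 2.4.** *If $[0,c+d]_C=[0,c]_C+[0,d]_C$ for all $c,d\in C$, then $C$ is simplicial.*

*Proof.* Choose a basis $c_1,\dots,c_m$ of generators of extreme rays, and let $c=\sum\alpha_ic_i\in C$. Then $0\preceq c\preceq\sum\alpha_i^+c_i$, so $c\in\sum[0,\alpha_i^+c_i]_C$. Each of these intervals lies on the ray through $c_i$. Hence the $c_i$ generate $C$. $\square$

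We now describe the cones that satisfy Definition 2.1. The assertions about stability are known for compact convex sets; compare [8].

**Proposition 2.5.** i) *Polyhedral cones satisfy* (P) *and are stable.*

ii) *A cone satisfying* (P) *has at most countably many extreme rays. If it is also semialgebraic, it is polyhedral.*

iii) *For $m=3$ every cone is stable, and* (P) *holds if and only if each extreme ray lies in at least two supporting planes.*

*Proof.* i) Let $C$ be given by finitely many inequalities $\xi_i\ge0$, and let $F$ be obtained by making those with $i\in J$ equalities. By Farkas' lemma, a functional that is nonnegative on $F$ has the form $\sum\lambda_i\xi_i$ with $\lambda_i\ge0$ for $i\notin J$. Adding $\sum_{i\in J}|\lambda_i|\xi_i$ proves (P).

Near a point $c\in C$, the set $C$ coincides with a cone with apex $c$. So if $c_k\in C$ and $c_k\to c$, we can write $c_k=(1-t_k)c+t_kc_k'$ with $c_k'\in C$ and $t_k\downarrow0$. For $y\in[0,c]_C$ we then have $(1-t_k)y\in[0,c_k]_C$.

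ii) We may assume $m\ge2$. By (P1), distinct extreme rays $F$ give distinct $(m-1)$-dimensional faces $F^\triangle$ of $C'$. Their relative interiors are disjoint open subsets of the boundary of $C'$, so there are at most countably many. If $C$ is semialgebraic, so is the set of extreme points of a base. A countable semialgebraic set is finite.

iii) Let $c_k\in C$, $c_k\to c$, and let $F$ be the face with $c\in\operatorname{ri}F$. If $\dim F\le1$, each $y\in[0,c]_C$ equals $\lambda c$ with $0\le\lambda\le1$, and we take $y_k=\lambda c_k$.

Otherwise it suffices to treat the dense set of those $y$ for which $y,c-y\in\operatorname{ri}F$. If $F=C$, then $y\preceq c_k$ for large $k$. If $\dim F=2$, take $\xi\in\Delta\cap F^\perp$. The points $c_k-\xi(c_k)e$ lie in $\operatorname{span}F$ and tend to $c$, so again $y\preceq c_k$ for large $k$. Thus $C$ is stable.

For an extreme ray, (P1) is the stated condition and (P2) is automatic. For a face $F$ generated by two vectors $c_1,c_2$, property (P1) is automatic. If the ray through $c_1$ lies in two supporting planes, some element of $C'$ vanishes at $c_1$ and is positive at $c_2$. The same holds with $c_1,c_2$ exchanged, and (P2) follows. The faces $\{0\}$ and $C$ always satisfy both properties. $\square$

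**Example 2.6.** Put $z^i=(1/i,1/i^2)$ for $i\ge1$, and $\Pi=\operatorname{co}\{0,z^1,z^2,\dots\}\subseteq R^2$.

i) The set $\Pi$ has a corner at every extreme point, including $0$, because it lies in the wedge $0\le z_2\le z_1$. So the cone over $\Pi$ is stable and satisfies (P), but it is not polyhedral.

ii) Let $G\subseteq R^2\times R$ be the convex hull of $\Pi\times\{0\}$ and the two apexes $(0,\pm1)$. Its extreme points $(z^i,0)$ converge to the origin, which is not extreme. Order intervals on extreme rays are segments, so the cone over $G$ is not stable.

This cone nevertheless satisfies (P). To see this, it suffices to find, for each proper face $F$ of $G$, an affine function $\xi\ge0$ on $G$ that vanishes on $F$ and satisfies
$$\operatorname{dist}(g,F)\le\text{const}\cdot\xi(g)$$
at all extreme points $g$ of $G$.

If $0\in F$, then $F$ is the segment joining the apexes or the triangle spanned by them and $(z^1,0)$. In these cases take $\xi=z_1$ and $\xi=z_1-z_2$ respectively.

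If $0\notin F$, then $F$ is spanned by at most one apex and a face of $\Pi$, possibly empty, that does not contain $0$. In coordinates $(z,w)$, it is exposed by a function $\xi=1-\ell(z)-\sigma w$ with $\ell$ linear and $\sigma\in\{0,1,-1\}$. Since $\xi(z^i,0)\to1$, this function is bounded away from zero on the extreme points outside $F$.

Products with orthants give examples of type i) for every $m\ge3$, and of type ii) for every $m\ge4$.

## 3. CONVERGENCE OF CONJUGATE MAPS

From now on, $D\subseteq R^n$ is a nonempty open convex set. After a translation we assume $0\in D$. The subspace $\operatorname{Lin}D=\{v:D+Rv=D\}$ is nonzero exactly when $D$ contains a line.

A function $f:D\to R^m$ is *convex* if $\xi f$ is convex for every $\xi\in C'$. Such a function is continuous, and it has a subgradient at each point [6, Theorem 4.12]. This means that for each $x\in D$ there is $A\in L(R^n,R^m)$ with $f(x')-f(x)\succeq A(x'-x)$ for all $x'\in D$. The set of these $A$ is $\partial f(x)$.

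The symbols $f,f_k$ always denote convex functions on $D$, and $f_k\to f$ means pointwise convergence. Since $C'$ spans the dual space, this convergence is uniform on compact subsets of $D$ [10, Theorem 10.8].

For a nonempty set $S\subseteq R^m$, let $\operatorname{Ub}S$ be its set of upper bounds and $\operatorname{Sup}S$ the set of minimal points of $\operatorname{Ub}S$. By [13, Theorem 2.16 and Remark 2.18],
$$\operatorname{Ub}S=\operatorname{Sup}S+C.\tag{1}$$
The conjugate map of $f$ and its epigraph are
$$f^*(A)=\operatorname{Sup}\{A(x)-f(x):x\in D\},\qquad \operatorname{epi}f^*=\{(A,y):y\in f^*(A)+C\}.$$
By (1),
$$(A,y)\in\operatorname{epi}f^*\iff A(x)-y\preceq f(x)\quad(\forall x\in D).\tag{2}$$
Thus $\operatorname{epi}f^*$ is nonempty, closed and convex. Its projection $\operatorname{dom}f^*=\{A:f^*(A)\neq\emptyset\}$ contains every subgradient of $f$.

For a sequence of sets $S_k$, let $\operatorname{Li}S_k$ and $\operatorname{Ls}S_k$ be the sets of limits and of cluster points of sequences $s_k\in S_k$. Both are closed.

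**Definition 3.1.** We write $f_k^*\to f^*$ if $\operatorname{Li}\operatorname{epi}f_k^*=\operatorname{Ls}\operatorname{epi}f_k^*=\operatorname{epi}f^*$. Conjugation is *continuous at* $f$ if $f_k\to f$ always implies $f_k^*\to f^*$.

Part of Wijsman's theorem holds for every cone.

**Proposition 3.2.** i) *If $f_k\to f$, then $\operatorname{Ls}\operatorname{epi}f_k^*\subseteq\operatorname{epi}f^*$. In this case $f_k^*\to f^*$ if and only if every pair $(A,y)$ with $y\in f^*(A)$ is a limit of pairs $(A_k,y_k)$ with $y_k\in f_k^*(A_k)$.*

ii) *If $f_k^*\to f^*$, then $f_k\to f$.*

*Proof.* i) The inclusion and the 'if' part follow from (2) and the definition of the epigraph.

For the 'only if' part, let $y\in f^*(A)$ and take $(A_k,z_k)\in\operatorname{epi}f_k^*$ converging to $(A,y)$. Choose $y_k\in f_k^*(A_k)$ with $y_k\preceq z_k$. Since $y_k\succeq-f_k(0)$, the sequence $(y_k)$ is bounded. Each cluster point belongs to $f^*(A)+C$ and lies below $y$, so it equals $y$.

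ii) Fix $x\in D$ and $A\in\partial f(x)$, and put $y=A(x)-f(x)$. Take $(A_k,y_k)\in\operatorname{epi}f_k^*$ converging to $(A,y)$. Then
$$f_k(x)\succeq A_k(x)-y_k\to f(x).\tag{3}$$
Choose $B_k\in\partial f_k(x)$ and put $z_k=B_k(x)-f_k(x)$, so that $(B_k,z_k)\in\operatorname{epi}f_k^*$.

Suppose that $(B_k,z_k)$ is unbounded. Along a subsequence tending to infinity, the normalized differences $(B_k,z_k)-(A_k,y_k)$ converge to some $(U,w)\ne0$. By convexity, $(A,y)+t(U,w)\in\operatorname{epi}f^*$ for all $t\ge0$. Hence $U(\cdot)-w\preceq0$ on $D$, while (3) gives $U(x)-w\succeq0$. As $D$ is open and $C$ is pointed, this forces $(U,w)=0$, a contradiction.

So $(B_k,z_k)$ is bounded, and its cluster points lie in $\operatorname{epi}f^*$. Therefore $f_k(x)=B_k(x)-z_k$ is bounded and its cluster points lie below $f(x)$. By (3), they equal $f(x)$. $\square$

It remains to decide when $\operatorname{epi}f^*\subseteq\operatorname{Li}\operatorname{epi}f_k^*$. For $\xi\in C'$ put
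$$V(\xi)=\{v\in\operatorname{Lin}D:\ \xi f\text{ is affine on every line }x+Rv,\ x\in D\}.$$
We call $f$ *nondegenerate* if $V(\xi)=\{0\}$ for all $\xi\in C'\setminus\{0\}$. If $D$ contains no line, every $f$ is nondegenerate.

**Lemma 3.3.** *Let $A\in\operatorname{ri}\operatorname{dom}f^*$, $g=f-A$ and $\xi\in C'\setminus\{0\}$. Then $V(\xi)$ is a subspace, and $\xi g$ is constant along it. If $E$ is a subspace with $E\cap V(\xi)=\{0\}$, then for each bounded $Y\subseteq R^n$ and each $\alpha\in R$, the set $\{x\in D\cap(Y+E):\xi g(x)\le\alpha\}$ is bounded.*

*Proof.* The function $\xi g$ is bounded below, so it is constant along every $v\in V(\xi)$.

Let $\gamma$ be the closure of $\xi g$, extended by $+\infty$ outside $D$. Let $v\ne0$ be a direction of recession of $\gamma$. For $x\in D$, the ray $x+R_+v$ lies in $D$, and $\xi g$ is nonincreasing on it. For $B\in\operatorname{dom}f^*$ the function $\xi(f-B)$ is bounded below, so $\xi(B-A)(v)\le0$. Since $A$ is a relative interior point,
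$$\xi(B-A)(v)=0\qquad(\forall B\in\operatorname{dom}f^*).\tag{4}$$

If $v\notin\operatorname{Lin}D$, separation gives a linear functional $\ell$ that is bounded below on $D$ and satisfies $\ell(v)>0$. Then $B=A-\ell(\cdot)e$ belongs to $\operatorname{dom}f^*$ and violates (4). Hence $v\in\operatorname{Lin}D$.

Applying (4) to $B\in\partial f(x)$ gives $\xi g(x+tv)\ge\xi g(x)$ for all $t\in R$. As $x$ is arbitrary, $\xi g$ is constant along $v$.

Thus the recession cone of $\gamma$ is the symmetric set $V(\xi)$, which is therefore a subspace. It is also the recession cone of every nonempty sublevel set of $\gamma$ [10, Theorem 8.7]. For the last assertion, enlarge $Y$ to a closed ball. The closed convex set $\{\gamma\le\alpha\}\cap(Y+E)$ has no direction of recession, so it is bounded [10, Theorem 8.4]. $\square$

For a subspace $V\subseteq\operatorname{Lin}D$, let $F(V)$ be the smallest face of $C$ containing all the second differences
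$$f(x+v)+f(x-v)-2f(x),\qquad x\in D,\ v\in V.$$
For $\xi\in C'$ the set $C\cap\ker\xi$ is a face. Hence
$$\xi\in F(V)^\triangle\iff V\subseteq V(\xi).\tag{5}$$

**Lemma 3.4.** *Assume* (P). *Let $A\in\operatorname{ri}\operatorname{dom}f^*$, and let $h$ be a convex function on $D$ with $h\preceq f-A$. Then*
$$h(x+v)-h(x)\in\operatorname{span}F(V)\qquad(x\in D,\ v\in V).$$

*Proof.* Let $\xi\in F(V)^\triangle$. By (5) and Lemma 3.3, $\xi(f-A)$ is constant on $x+Rv$. So $\xi h$ is convex and bounded above on this line, and hence constant on it. Thus $h(x+v)-h(x)$ is annihilated by $F(V)^\triangle$, and (P1) gives the assertion. $\square$

The next proposition is the main step. Its descending chain of faces is in the spirit of the facial reduction of Borwein and Wolkowicz [3].

**Proposition 3.5.** *Let $f_k\to f$, and assume one of the following:*

(a) *$f$ is nondegenerate;*

(b) *$C$ satisfies* (P), *and $f_k\preceq f$ for all $k$.*

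*Let $A\in\operatorname{ri}\operatorname{dom}f^*$. Let $X\subseteq D$ be a closed convex subset of $R^n$ with $0\in X$ and $X+\operatorname{Lin}D=X$. Then there are $\rho$ and $k_0$ such that, for all $k\ge k_0$ and all $\xi\in C'$, the function $\xi(f_k-A)$ attains its minimum over $X$ at a point of norm at most $\rho$.*

*Proof.* Put $g=f-A$ and suppose that the assertion fails. Then there are $k_j\to\infty$ and $\xi_j\in C'\setminus\{0\}$ such that, with $h_j=f_{k_j}-A$, the function $\xi_jh_j$ has no minimizer over $X$ of norm at most $j$.

*Step 1: a chain of faces.* Passing to subsequences, we construct subspaces $V_i$ and faces $F_i$, with spans $W_i$, such that
$$g(x+v)-g(x)\in W_i,\qquad h_j(x+v)-h_j(x)\in W_i\qquad(v\in V_i;\ x,x+v\in D).\tag{6}$$
Start with $V_0=R^n$ and $F_0=C$.

Suppose that $V_i$ and $F_i$ are defined. If infinitely many $\xi_j$ vanish on $W_i$, keep only these, put $r=i$, and stop. This cannot happen for $i=0$.

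Otherwise let $\sigma_{ij}>0$ be the norm of the restriction of $\xi_j$ to $W_i$. Along a subsequence, the restrictions of $\xi_j/\sigma_{ij}$ converge to a nonzero functional on $W_i$ that is nonnegative on $F_i$. It is the restriction of some $\eta_i\in C'$: this is clear for $i=0$ and follows from (P2) for $i\ge1$. Put
$$V_{i+1}=V_i\cap V(\eta_i),\qquad F_{i+1}=F(V_{i+1}).$$

In case (a), $V_1=\{0\}$ and $F_1=\{0\}$. So (6) is trivial for $i=1$, and we stop there without using (P). In case (b), (6) holds for $i+1$ by Lemma 3.4. Moreover $F_{i+1}\subseteq F_i$, and $\eta_i$ vanishes on $F_{i+1}$ by (5) but not on $F_i$. The dimension therefore drops, and the construction stops.

We have $V_1\subseteq\operatorname{Lin}D$. By (6), each $\xi_jh_j$ is constant along $V_r$.

*Step 2: a box.* Let $E_i$ be the orthogonal complement of $V_{i+1}$ in $V_i$. Write each $x\in V_r^\perp$ as $x_0+\dots+x_{r-1}$ with $x_i\in E_i$. Such a point lies in $X$ if and only if $x_0$ does.

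Choose positive numbers $\rho_0,\dots,\rho_{r-1}$ in turn so that
$$\eta_ig(x_0+\dots+x_i)\ge\eta_ig(x_0+\dots+x_{i-1})+1\tag{7}$$
whenever $x_0\in X$, $|x_l|\le\rho_l$ for $l<i$, and $|x_i|=\rho_i$. For $i=0$ the argument on the right is $0$. This choice is possible by Lemma 3.3, since $E_i\cap V(\eta_i)=\{0\}$ and the arguments on the right range over a compact subset of $D$. The set
$$Q=\{x\in X\cap V_r^\perp:\ |x_i|\le\rho_i\text{ for all }i\}$$
is a compact subset of $D$.

*Step 3: the minimum lies in the box.* Let $x\in Q$ with $|x_i|=\rho_i$. Then $x-x_i\in Q$. Since $\eta_ig$ is constant along $V_{i+1}$, (7) gives
$$\eta_i\big(g(x)-g(x-x_i)\big)\ge1.$$
By (6) and the uniform convergence of $h_j$ to $g$ on $Q$,
$$\sigma_{ij}^{-1}\,\xi_j\big(h_j(x)-h_j(x-x_i)\big)\longrightarrow\eta_i\big(g(x)-g(x-x_i)\big)$$
uniformly in such $x$.

Hence, for large $j$, a minimizer of $\xi_jh_j$ over $Q$ satisfies $|x_i|<\rho_i$ for all $i$. By convexity it is a minimizer over $X\cap V_r^\perp$, and therefore over $X$. Since $Q$ is bounded, this contradicts the choice of $\xi_j$. $\square$

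We can now prove the positive result of this section.

**Theorem 3.6.** *Let $f_k\to f$. In each of the cases* (a) *and* (b) *of Proposition 3.5, one has $f_k^*\to f^*$. In particular, if $D$ contains no line, conjugation is continuous at every $f$.*

*Proof.* The pairs $(A,y)\in\operatorname{epi}f^*$ with $A\in\operatorname{ri}\operatorname{dom}f^*$ are dense in the convex set $\operatorname{epi}f^*$. By Proposition 3.2, it suffices to show that each such pair belongs to $\operatorname{Li}\operatorname{epi}f_k^*$.

Put $u_k=f_k-A+y$. These functions converge to $f-A+y\succeq0$. Choose $M>0$ with $u_k(0)\preceq Me$ for all $k$. Let $0<\lambda<1/2$, and apply Proposition 3.5 to $X=(1-\lambda)\operatorname{cl}D\subseteq D$.

Uniform convergence on $\{x\in X:|x|\le\rho\}$ shows that, for large $k$, $\min_X\xi u_k\ge-\lambda$ for all $\xi\in\Delta$. That is, $u_k\succeq-\lambda e$ on $X$. For every $x\in D$, convexity then gives
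$$(1-\lambda)u_k(x)\succeq u_k((1-\lambda)x)-\lambda u_k(0)\succeq-\lambda(1+M)e.$$
Thus $(A,\,y+2\lambda(1+M)e)\in\operatorname{epi}f_k^*$ for large $k$. Let $\lambda\downarrow0$. $\square$

**Remark 3.7.** The function $f$ is nondegenerate if and only if $\operatorname{dom}f^*$ has nonempty interior. Indeed, if $\xi\neq0$ and $0\neq v\in V(\xi)$, then $\xi A(v)$ is the same for all $A\in\operatorname{dom}f^*$. Conversely, let $f$ be nondegenerate and $A\in\operatorname{ri}\operatorname{dom}f^*$. The preceding proof, applied to $f_k=f-B_k$ with arbitrary linear maps $B_k\to0$, gives $A+B_k\in\operatorname{dom}f^*$ for large $k$.

## 4. INCREASING SEQUENCES AND ATTAINMENT

When (P) fails, the example in the introduction can be reproduced. We identify $L(R,R^m)$ with $R^m$.

**Lemma 4.1.** *Suppose that $C$ does not satisfy* (P). *Then there are $0\preceq p_1\preceq p_2\preceq\cdots$ and $a\in R^m$ with the following properties.*

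i) *The point $a$ is not in the closure of $I=\bigcup_j[-p_j,p_j]_C$.*

ii) *Let $\varphi:R\to R^m$ be the even convex function with $\varphi(0)=0$ and $\varphi'=p_j$ on $(j-1,j)$. Then $a\in\operatorname{dom}\varphi^*$.*

*Proof.* Let $F$ be a face that fails (P1) or (P2), and put $W=\operatorname{span}F$. We shall choose $p_j\in F$ so that i) holds and
$$\text{for every }\xi\in C',\quad\text{either }\xi(a)=0\text{ or }\xi(p_j)\to\infty.\tag{8}$$
Note that if $p\in F$ and $y\in[-p,p]_C$, then $p\pm y\in F$. Hence $I\subseteq W$.

If (P1) fails, there is $a\notin W$ that is annihilated by $F^\triangle$. Take $p_j=jc$ with $c\in\operatorname{ri}F$. A functional $\xi\in C'$ with $\xi(c)=0$ belongs to $F^\triangle$, so (8) holds. Property i) follows from $I\subseteq W$.

If (P2) fails, let $K$ be a compact base of $F^+$. The restrictions to $W$ of elements of $C'$ form a proper convex subcone of $F^+$, so they miss some extreme point $\psi$ of $K$. By Lemma 2.3 there are $c_i\in F$ with
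$$\psi(c_i)<2^{-i},\qquad\eta(c_i)\ge1\quad\text{for }\eta\in K,\ |\eta-\psi|\ge1/i.$$
Put $p_j=c_1+\dots+c_j$ and choose $a\in W$ with $\psi(a)=2$. Then $\psi\le1$ on $I$, which gives i). Every $\xi\in C'$ either vanishes on $W$ or restricts to a positive multiple of a point of $K\setminus\{\psi\}$. This gives (8).

By (8), the continuous functions $(|\xi(a)|-\xi(p_j))^+$ of $\xi\in\Delta$ decrease to zero. By Dini's theorem their maxima $\varepsilon_j$ tend to zero. Passing to a subsequence, which does not change $I$, we may assume $\sum\varepsilon_j<\infty$. Since $p_j\pm a\succeq-\varepsilon_je$, integration yields
$$\varphi(t)-ta\succeq-\Big(\sum_j\varepsilon_j\Big)e\qquad(t\in R).$$
This proves ii). $\square$

The first classification follows.

**Theorem 4.2.** *The following conditions are equivalent.*

i) *$f_k^*\to f^*$ whenever $f_k\to f$ and $f_k\preceq f$ for all $k$.*

ii) *$f_k^*\to f^*$ whenever $f_k\to f$ and $f_k\preceq f_{k+1}$ for all $k$.*

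iii) *$D$ contains no line, or $C$ satisfies* (P).

*Proof.* Theorem 3.6 shows that iii) implies i), and i) clearly implies ii).

Suppose that iii) fails. Take a unit vector $v\in\operatorname{Lin}D$, and take $\varphi,p_j,a,I$ from Lemma 4.1. Let $\varphi_k$ agree with $\varphi$ on $[-k,k]$ and continue affinely with slopes $\pm p_k$. The convex functions $f_k(x)=\varphi_k(\langle v,x\rangle)$ increase to $f(x)=\varphi(\langle v,x\rangle)$, and $A=\langle v,\cdot\rangle a$ belongs to $\operatorname{dom}f^*$.

Let $A_k\in\operatorname{dom}f_k^*$. Put $x=tv$ in (2), divide by $|t|$, and let $t\to\pm\infty$. This gives $A_k(v)\in[-p_k,p_k]_C\subseteq I$. Since $A(v)=a\notin\operatorname{cl}I$, no such sequence converges to $A$. Thus ii) fails. $\square$

For a finite scalar convex function on $R^n$, the supremum defining $f^*(A)$ is attained whenever $A\in\operatorname{ri}\operatorname{dom}f^*$ [10, Theorems 23.4 and 23.5]. A Pareto-supremum need not contain any of the vectors $A(x)-f(x)$. The natural substitute for attainment is that a compact set of points $x$ already determines it.

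**Theorem 4.3.** *Let $D=R^n$ with $n\geq1$. The cone $C$ satisfies* (P) *if and only if, for every convex $f$ and every $A\in\operatorname{ri}\operatorname{dom}f^*$, there is $\rho>0$ such that*
$$f^*(A)=\operatorname{Sup}\{A(x)-f(x):|x|\le\rho\}.\tag{9}$$

*Proof.* Assume (P), and apply Proposition 3.5 with $f_k=f$ and $X=R^n$. Every $\xi(A-f)$, $\xi\in C'$, attains its maximum in one fixed ball. The two sets whose suprema appear in (9) therefore have the same upper bounds, and (9) follows.

Suppose that (P) fails. With the notation of Lemma 4.1, $\operatorname{dom}\varphi^*$ is not contained in $\operatorname{cl}I$. So there is $b\in(\operatorname{ri}\operatorname{dom}\varphi^*)\setminus I$. Put $f(x)=\varphi(x_1)$ and $A(x)=x_1b$. Since $C$ is pointed, $\operatorname{dom}f^*$ consists of the maps $x\mapsto x_1b'$ with $b'\in\operatorname{dom}\varphi^*$. Hence $A\in\operatorname{ri}\operatorname{dom}f^*$.

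Assume that (9) holds. By (1), every upper bound of
$$S=\{tb-\varphi(t):|t|\le\rho\}$$
is an upper bound of $tb-\varphi(t)$ for all $t\in R$. Put $\mu(\eta)=\max\eta(S)$. This function is continuous on $\Delta$; let $M>0$ exceed its oscillation there.

Fix an extreme point $\xi$ of $\Delta$ and $\varepsilon>0$. By Lemma 2.3 there is $c\in C$ with $\xi(c)<\varepsilon/M$ and $\eta(c)\ge1$ on $\{\eta\in\Delta:\mu(\eta)\ge\mu(\xi)+\varepsilon\}$. The vector $(\mu(\xi)+\varepsilon)e+Mc$ is then an upper bound of $S$. Consequently
$$\xi(tb-\varphi(t))\le\mu(\xi)+2\varepsilon\qquad(t\in R).$$
As $\varepsilon$ is arbitrary, $\xi(tb-\varphi(t))$ attains its maximum in $[-\rho,\rho]$. Hence $|\xi(b)|\le\xi(p_j)$ for every integer $j>\rho$.

This holds for all extreme points $\xi$ of $\Delta$. Therefore $b\in[-p_j,p_j]_C\subseteq I$, a contradiction. $\square$

## 5. ARBITRARY SEQUENCES

We begin with $D=R$. The one-sided derivatives $f'_\pm$ exist [13, Propositions 4.3 and 4.4]. Scalarization shows that they are increasing, belong to $\partial f$, and agree outside a countable set. Put
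$$I(f)=\bigcup_{T>0}[f'_-(-T),f'_+(T)]_C .$$
This set is convex. If $a\in I(f)$, then $f(t)-ta$ is decreasing near $-\infty$ and increasing near $+\infty$, so it is bounded below. Hence $I(f)\subseteq\operatorname{dom}f^*$.

**Proposition 5.1.** *Let $D=R$ and let $C$ be stable. Conjugation is continuous at $f$ if and only if $\operatorname{dom}f^*\subseteq\operatorname{cl}I(f)$.*

*Proof.* For the 'only if' part, let $f_k$ agree with $f$ on $[-k,k]$ and continue affinely with slopes $f'_-(-k)$ and $f'_+(k)$. Then $f_k\to f$ and $\operatorname{dom}f_k^*\subseteq I(f)$.

For the 'if' part, let $f_k\to f$. The convex sets $I(f)$ and $\operatorname{dom}f^*$ have the same closure, and hence the same relative interior. It is therefore enough to approximate the pairs $(a,y)\in\operatorname{epi}f^*$ with $a\in I(f)$.

Choose points $s<t$ at which $f$ is differentiable and $f'(s)\preceq a\preceq f'(t)$. Take $u_k\in\partial f_k(s)$ and $w_k\in\partial f_k(t)$. Applying [10, Theorem 24.5] to the scalarizations gives $u_k\to f'(s)$ and $w_k\to f'(t)$. Since $w_k-u_k\in C$, stability provides $a_k\in[u_k,w_k]_C$ with $a_k\to a$.

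By uniform convergence there are $\varepsilon_k\to0$ such that
$$f_k(x)-xa_k+y\succeq-\varepsilon_ke\qquad(s\le x\le t).$$
For $x\ge t$ one has
$$f_k(x)-xa_k\succeq f_k(t)-ta_k+(x-t)(w_k-a_k)\succeq f_k(t)-ta_k,$$
and there is a symmetric inequality for $x\le s$. So the lower bound holds on all of $R$. Thus $(a_k,y+\varepsilon_ke)\in\operatorname{epi}f_k^*$. $\square$

We now obtain the full classification.

**Theorem 5.2.** *Conjugation is continuous at every convex function $f:D\to R^m$ if and only if at least one of the following holds:*

i) *$D$ contains no line;*

ii) *$C$ is simplicial;*

iii) *$n=1$, and $C$ is stable and satisfies* (P).

*Proof.* We first prove sufficiency. Case i) is contained in Theorem 3.6.

In case ii) we may take $C=R^m_+$. By (2), $\operatorname{epi}f^*$ is then the product of the epigraphs of the conjugates of the components. Extend the components by $+\infty$ and take closures. They converge pointwise outside the boundary of $D$, and hence they epi-converge [11, Theorem 7.17]. Wijsman's theorem [11, Theorem 11.34] applies to each of them.

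In case iii) we may assume $D=R$. Let $a\in\operatorname{ri}\operatorname{dom}f^*$. By Proposition 3.5, all the functions $\xi(f(t)-ta)$, $\xi\in C'$, have a minimizer in one interval $[-\rho,\rho]$. Hence $f'_-(-\rho)\preceq a\preceq f'_+(\rho)$. Thus $\operatorname{dom}f^*\subseteq\operatorname{cl}I(f)$, and Proposition 5.1 applies.

For necessity, assume that conjugation is continuous everywhere and that $D$ contains a line.

Let $n=1$. Condition (P) holds by Theorem 4.2. If $c_k\in C$ and $c_k\to c$, the functions $t^+c_k$ converge to $t^+c$. The domains of their conjugates are $[0,c_k]_C$ and $[0,c]_C$ respectively. Hence $C$ is stable.

Let $n\ge2$. Choose coordinates so that the first axis lies in $\operatorname{Lin}D$, and choose $\delta>0$ with $(0,\pm\delta,0,\dots,0)\in D$. Given $c,d\in C$ and $y\in[0,c+d]_C$, put
$$f_k(x)=x_2^+\,c+\Big(x_2+\frac{x_1}{k}\Big)^+d,\qquad f(x)=x_2^+(c+d).$$
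Then $f_k\to f$, and $x\mapsto x_2y$ is an affine minorant of $f$. By continuity, it is a limit of affine minorants of the $f_k$. Write their restrictions to the $(x_1,x_2)$-plane as $x_1u_k+x_2y_k+b_k$, so that $y_k\to y$ and $b_k\to0$.

Set $d_k=ku_k$ and $s=x_2+x_1/k$. For all $s\in R$ and $|x_2|\le\delta$,
$$s\,d_k+x_2(y_k-d_k)+b_k\preceq s^+d+x_2^+c.$$
Taking $x_2=0$ and $s\to\pm\infty$ gives $d_k\in[0,d]_C$. Taking $s=0$ and $x_2=\pm\delta$ gives
$$b_k/\delta\preceq y_k-d_k\preceq c-b_k/\delta.$$
The interval $[0,d]_C$ is compact, so $(d_k)$ has a cluster point $d_0$ in it, and $y-d_0\in[0,c]_C$. Hence $[0,c+d]_C=[0,c]_C+[0,d]_C$. By Lemma 2.4, $C$ is simplicial. $\square$

**Corollary 5.3.** *Suppose that $D$ contains a line and that $C$ is semialgebraic. Then the conditions of Theorem 4.2 hold if and only if $C$ is polyhedral. Conjugation is continuous everywhere if and only if $C$ is simplicial, or $n=1$ and $C$ is polyhedral.*

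*Proof.* Combine Theorems 4.2 and 5.2 with Proposition 2.5. $\square$

Example 2.6 i) shows that semialgebraicity cannot be dropped. Example 2.6 ii) shows that increasing and arbitrary sequences lead to different classes of cones already for $D=R$.

Finally, for Lorentz cones in one variable the points of discontinuity can be listed. They all resemble the example in the introduction.

**Proposition 5.4.** *Let $D=R$ and let $C$ be the Lorentz cone in $R^m$, $m\ge3$. Conjugation is discontinuous at $f$ if and only if $f$ is the sum of an affine function and $\gamma(\cdot)c$, where $c\ne0$ is a boundary point of $C$ and $\gamma:R\to R$ is a convex function with*
$$\liminf_{|t|\to\infty}\gamma(t)/t^2>0.\tag{10}$$

*Proof.* Every boundary point of $C$ lies on an extreme ray. So $C$ is stable, by the cases $\dim F\le1$ and $F=C$ in the proof of Proposition 2.5 iii).

By Theorem 3.6 we need only consider degenerate $f$. Its second differences then lie on one boundary ray, so after subtracting an affine function we have $f=\gamma c$ with $\gamma$ convex. Choose coordinates in which
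$$C=\{(u,v,w)\in R\times R\times R^{m-2}:\ u,v\ge0,\ uv\ge|w|^2\},\qquad c=(1,0,0).$$
Then $I(f)=I(\gamma)c$.

If (10) holds, then $\gamma(t)+M\ge\varepsilon t^2$ for some $M,\varepsilon>0$. For a unit vector $w$ we obtain
$$f(t)-t(0,0,w)+(M,1/\varepsilon,0)\in C\qquad(t\in R).$$
So $(0,0,w)\in\operatorname{dom}f^*\setminus\operatorname{cl}I(f)$, and Proposition 5.1 gives discontinuity.

Suppose that (10) fails, and let $(a,y)\in\operatorname{epi}f^*$. The inequality $y_v-ta_v\ge0$ for all $t$ forces $a_v=0$. The inequality
$$(\gamma(t)-ta_u+y_u)\,y_v\ge|y_w-ta_w|^2$$
then forces $a_w=0$, since otherwise it would imply (10). Also, $\gamma(t)-ta_u$ is bounded below, so $a_u\in\operatorname{cl}I(\gamma)$. Hence $a\in\operatorname{cl}I(f)$, and conjugation is continuous at $f$ by Proposition 5.1. $\square$

For background on the faces and normal cones of convex sets used above, see [12].

## REFERENCES

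1. E. M. Alfsen, *Compact Convex Sets and Boundary Integrals*, Springer, Berlin, 1971.
2. C. D. Aliprantis and R. Tourky, *Cones and Duality*, Amer. Math. Soc., Providence, 2007.
3. J. M. Borwein and H. Wolkowicz, *Regularizing the abstract convex program*, J. Math. Anal. Appl. **83** (1981), 495–530.
4. S. Brumelle, *Duality for multiple objective convex programs*, Math. Oper. Res. **6** (1981), 159–172.
5. A. Gissler and T. Hoheisel, *A note on the K-epigraph*, arXiv:2107.00117.
6. D. T. Luc, N. X. Tan and P. N. Tinh, *Convex vector functions and their subdifferentials*, Acta Math. Vietnam. **23** (1998), 107–127.
7. R. E. Lucchetti and E. Miglierina, *Stability for convex vector optimization problems*, Optimization **53** (2004), 517–528.
8. S. Papadopoulou, *On the geometry of stable compact convex sets*, Math. Ann. **229** (1977), 193–200.
9. G. Pataki, *On the connection of facially exposed and nice cones*, J. Math. Anal. Appl. **400** (2013), 211–221.
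10. R. T. Rockafellar, *Convex Analysis*, Princeton Univ. Press, Princeton, 1970.
11. R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.
12. R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge Univ. Press, Cambridge, 2014.
13. N. X. Tan and P. N. Tinh, *On conjugate maps and directional derivatives of convex vector functions*, Acta Math. Vietnam. **25** (2000), 315–345.
14. T. Tanino and Y. Sawaragi, *Conjugate maps and duality in multiobjective optimization*, J. Optim. Theory Appl. **31** (1980), 473–499.
15. P. N. Tinh and D. S. Kim, *On generalized Fenchel–Moreau theorem and second-order characterization for convex vector functions*, Fixed Point Theory Appl. (2013), article 328.
16. R. A. Wijsman, *Convergence of sequences of convex sets, cones and functions II*, Trans. Amer. Math. Soc. **123** (1966), 32–45.
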